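# A Dichotomy for Network Models with Several Unsplittable Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a *no-split no-merge* (NSNM) node, every positive flow that enters must leave unchanged on an arc of its own. Davarnia, Richard, Içyüz-Ay and Taslimi convexified this requirement at one node and proposed the study of multi-node structures. We determine the track layouts for which an efficient convexification exists. A layout is a strongly connected digraph whose nodes are NSNM nodes or ordinary hubs. Each of its segments may hold any number of parallel arcs, with individual capacities and rewards and with zero lower bounds. If the layout satisfies two simple conditions, a linear program of polynomial size describes the convex hull. This case includes lines with any number of NSNM nodes. For every other layout, optimization is NP-hard, and extended formulations of the hull need $2^{\Omega(\sqrt{|E|})}$ inequalities in the worst case, where $|E|$ is the number of arcs. Two NSNM nodes between a source and a sink already give strong NP-hardness. On every layout, however, the additive gap of the same linear program is bounded in terms of the layout, the largest capacity and the largest absolute reward, regardless of the number of arcs. Cuts from aggregated nodes have no such guarantee.

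**Keywords:** Network optimization; Unit trains; Extended formulations; Extension complexity.

## 1 Introduction

We consider flows that must cross several nodes without being split or merged. We ask when the convex hull of these flows has a small description, and how well it can be approximated when it has none.

### 1.1 Motivation

A unit train keeps its cars until it reaches a yard that is equipped to rebuild it. Davarnia et al. [5] model the other yards as NSNM nodes and call the resulting problem the *generalized unsplittable flow problem* (GUFP). They show that optimization at one NSNM node is an assignment problem, and they derive an extended formulation and strong cuts for that case. To treat several nodes, they aggregate them into one. They leave richer multi-node structures as future work.

Aggregation discards the arcs between the aggregated nodes. Before looking for relaxations that keep these arcs, one should know which structures can be convexified at polynomial cost.

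### 1.2 Literature Review

GUFP is NP-hard because it generalizes the $k$-splittable flow problem; see [3, 5]. Salemi and Davarnia [14] solve a stochastic variant with decision diagrams. Naves, Sonnerat and Vetta [11] give tight logarithmic approximability bounds for maximum flow on disjoint paths, which corresponds to making every intermediate node NSNM. Shepherd and Vetta [15] prove stronger hardness results for related single-sink problems. In these results, the number of nodes grows with the instance. We know of no earlier classification of NSNM layouts and no superpolynomial lower bound on the size of their formulations.

Several of our tools are known. Indexing arc variables by flow value is a standard reformulation; see [9]. Our greedy argument resembles that of Goemans [8] for scheduling with release dates. Rounding with one common threshold comes from dependent rounding [4] and from the theory of $L^\natural$-convex functions [10]. Our lower bounds rest on a theorem of Aboulker et al. [1], and their subset sum step follows ideas of [2, 12]. Our additive bound is in the spirit of [6], and its proof resembles backlog arguments for packet switches [13].

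### 1.3 Contribution

Section 2 contains the main result, Theorem 1. A strongly connected layout has convex hull formulations of polynomial size exactly when both of the following hold:

- no NSNM node lies on a directed path between two distinct hubs;
- no segment with an NSNM end lies on two directed cycles.

This equivalence needs no complexity assumption. Unless P = NP, the same conditions characterize polynomial solvability.

One formulation serves all tractable layouts. On any layout it implies every aggregated cut of [5], and on acyclic networks it gives the path-based bound of [5] without column generation. In Section 3, we bound its additive gap independently of the number of parallel arcs.

**Notation.** As in [5], $\mathcal{PS}$ is the convex hull of $\mathcal S$. We write $\delta^-(v)$ and $\delta^+(v)$ for the arcs entering and leaving $v$, $\chi^p$ for the incidence vector of $p$, and $x(S)=\sum_{e\in S}x_e$. Paths and cycles are directed and simple. The *extension complexity* $\mathrm{xc}(P)$ is the least number of facets of a polytope that maps affinely onto $P$. It does not increase under taking faces or affine images.

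## 2 Polyhedral Analysis

Proofs are collected in the Appendix. A *network* is a loopless directed multigraph $G=(V,E)$ with positive integer capacities $u$ and a set $H\subseteq V$ of *hubs*. The other nodes are NSNM nodes. The set $\mathcal S(G)$ consists of the circulations $0\le x\le u$ such that, at each NSNM node, the positive incoming flows and the positive outgoing flows form the same multiset. Here GUFP means maximizing $r^\top x$ over $\mathcal S(G)$, for rewards $r$ of any sign.

This is the model of [5] with zero lower bounds, after source and sink are merged into one hub. It also covers multi-node relaxations: keep the arcs incident to a set of NSNM nodes and merge all other nodes into one hub.

A *layout* is a digraph $D=(V,F)$ without loops or parallel arcs, together with a set of hubs. Opposite arcs are allowed. We call the elements of $F$ *segments*. A network is *on* $D$ if it arises by replacing each segment with a possibly empty *bundle* of parallel arcs. Each arc of a bundle is a slot for one train.

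**Assumption 1.** *Layouts are strongly connected.*

This loses nothing. Arcs between strong components carry no flow, so the components can be treated separately.

Let $G/H$ be obtained by identifying all hubs. A *route* is a cycle or loop of $G/H$. In $G$, it is either a cycle with at most one hub, or a path between distinct hubs with no hub inside. Routes of $D$ are defined in the same way. We put $\kappa(p)=\min_{e\in p}u_e$.

**Proposition 1.** *A vector $x$ belongs to $\mathcal S(G)$ if and only if it is balanced at the hubs and $x=\sum_p s_p\chi^p$ for arc-disjoint routes $p$ with $0\le s_p\le\kappa(p)$. The set $\mathcal{PS}(G)$ is a polytope with integer extreme points. If $|H|\le1$, every entry of an extreme point is zero or the capacity of some arc.* □

We call a route $p$ with $s_p>0$ a *train* of *size* $s_p$.

### 2.1 Extended Formulation

Let $0=t_0<t_1<\dots<t_K$ be a list of *levels* that contains all capacities, and put $\Delta_k=t_k-t_{k-1}$. By default, $t_1,\dots,t_K$ are the distinct capacities. The variable $\mu_{e,k}$ represents the use of arc $e$ by a train of size $t_k$. We define $\mathcal L(G)$ by

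$$
\begin{aligned}
&x_e=\textstyle\sum_k t_k\mu_{e,k}, &&\forall e\in E, &&\text{(1a)}\\
&\textstyle\sum_k\mu_{e,k}\le1, &&\forall e\in E, &&\text{(1b)}\\
&\mu_{e,k}\ge0,\ \text{ with }\mu_{e,k}=0\text{ if }t_k>u_e, &&\forall e\in E,\ \forall k, &&\text{(1c)}\\
&\textstyle\sum_{e\in\delta^-(v)}\mu_{e,k}=\sum_{e\in\delta^+(v)}\mu_{e,k}, &&\forall v\notin H,\ \forall k, &&\text{(1d)}\\
&x(\delta^-(v))=x(\delta^+(v)), &&\forall v\in H. &&\text{(1e)}
\end{aligned}
$$

**Proposition 2.** *The set $\mathrm{proj}_x\mathcal L(G)$ consists of the vectors $x=\sum_p s_p\chi^p$, summed over all routes, that are balanced at the hubs and satisfy $s\ge0$ and $\sum_{p\ni e}s_p/\kappa(p)\le1$ for all $e$. In particular, it contains $\mathcal{PS}(G)$ and does not depend on the list of levels.* □

Suppose that the network is acyclic before source and sink are merged, as time-expanded networks are. Then the system of Proposition 2 is the path relaxation (23a)–(23d) of [5].

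### 2.2 Convex Hull Descriptions for Rings

A *ring* is a layout that consists of one cycle with at most one hub. A ring with one hub and two segments gives the single node set of [5]. A longer ring is a line from source to sink. Optimization on it is a multi-dimensional assignment problem in which a tuple of arcs earns $(\sum_e r_e)\min_e u_e$.

We first study one bundle $B$. For $S\subseteq B$, let $b_k(S)$ be the number of arcs of $S$ with capacity at least $t_k$, and let $b_{K+1}(S)=0$. A *profile* for $B$ is a vector $N_1\ge\dots\ge N_{K+1}=0$ with $N_k\le b_k(B)$ for all $k$. An integer profile describes a list of trains, $N_k-N_{k+1}$ of which have size $t_k$. Define

$$g_S(N)=\sum_{k=1}^K\Delta_k\Big[N_k-\max_{k\le l\le K+1}\big(N_l-b_l(S)\big)\Big].$$

Note that $g_B(N)=\sum_k\Delta_kN_k$. Let $\rho_1<\dots<\rho_J$ be the rewards that occur on $B$, and let $S_j=\{e\in B: r_e\ge\rho_j\}$. Put

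$$f_B(N)=\rho_1g_B(N)+\sum_{j=2}^J(\rho_j-\rho_{j-1})\,g_{S_j}(N),$$

with $f_B=0$ if $B$ is empty.

The *greedy rule* takes trains in nonincreasing order of size. It puts each train on an arc of largest reward among the free arcs on which the train fits.

**Proposition 3.**

*(i) If $(x,\mu)$ satisfies (1a)–(1c) on $B$, then $N_k=\sum_{e\in B}\sum_{l\ge k}\mu_{e,l}$ is a profile and $\sum_{e\in B}r_ex_e\le f_B(N)$.*

*(ii) For an integer profile $N$, the greedy rule places all trains and earns $f_B(N)$. It is therefore an optimal placement of these trains.* □

Apart from linear terms, $f_B$ involves only maxima of the numbers $N_l$ shifted by integers. One rounding of $N$ therefore works for all bundles at once.

**Proposition 4.** *If $G$ is on a ring, then $\mathrm{proj}_x\mathcal L(G)=\mathcal{PS}(G)$.* □

**Remark 1.** Let $W$ be a set of NSNM nodes in any network. Summing (1d) over $W$ gives formulation (1) for the single node set obtained by aggregating $W$. By Proposition 4, $\mathcal L(G)$ implies every valid inequality of every such aggregation.

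The converse fails, even on a ring.

**Example 1.** Consider a line with two NSNM nodes. Its three bundles have capacities $(3,3,3)$, $(3,3,1,1)$ and $(3,2,2,2)$. At most three trains can run, at most two can exceed size 1, and at most one can exceed size 2. The maximum throughput is therefore 6.

Now give the bundles the flows
$$\big(\tfrac{19}9,\tfrac{19}9,\tfrac{19}9\big),\qquad\big(\tfrac52,\tfrac52,\tfrac23,\tfrac23\big),\qquad\big(3,\tfrac{10}9,\tfrac{10}9,\tfrac{10}9\big).$$
The three possible aggregations correspond to the three pairs of bundles. After averaging over arcs of equal capacity within each bundle, the following lists of trains show that the point lies in all three convex hulls:

- for bundles 1 and 2, the list $(3,3,1)$ with weight $\frac23$ and the list $(3,1,1)$ with weight $\frac13$, where trains of size 1 use the arcs of capacity 1;
- for bundles 2 and 3, the list $(3,2,\frac23,\frac23)$;
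- for bundles 1 and 3, the list $(3,\frac53,\frac53)$.

The throughput of this point is $19/3$. If every arc is replaced by $M$ copies, all aggregated cuts together leave a gap of at least $M/3$, whereas (1) is exact.

### 2.3 Two Obstructions

For a graph $\Gamma$, the *correlation polytope* $\mathrm{COR}(\Gamma)$ is the convex hull of the vectors $\big(z,(z_az_b)_{ab\in E(\Gamma)}\big)$ with $z\in\{0,1\}^{V(\Gamma)}$. By [1, Theorem 3], there is a constant $c>0$ such that

$$\mathrm{xc}(\mathrm{COR}(\Gamma))\ge2^{c\cdot\mathrm{tw}(\Gamma)}\quad\text{for every planar graph }\Gamma, \tag{2}$$

where tw denotes treewidth.

Let $D_2$ be the layout with hub $o$, NSNM nodes $v$ and $w$, and segments $(o,v)$, $(v,w)$, $(w,o)$, $(v,o)$. It is the line of Example 1 with one change: trains may also exit at the first node.

**Proposition 5.** *Let $\Gamma$ be obtained by subdividing once every edge of a connected planar graph with $n\ge1$ edges. In polynomial time, one can construct a network $G$ on $D_2$ with $O(n)$ arcs, an affine function $\Phi$ and an affine map $\pi$ with the following properties:*

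*(i) all capacities and coefficients are integers whose absolute values are bounded by a polynomial in $n$;*

*(ii) $\Phi\le0$ is valid for $\mathcal{PS}(G)$, and $\pi$ maps the face $\Phi=0$ onto $\mathrm{COR}(\Gamma)$.* □

In the proof, train sizes serve as coordinates along a curve in a drawing of $\Gamma$. Each of the two exit bundles behaves like a stack and carries information on one side of the curve. The arcs at $v$ couple the two sides.

The second obstruction is an NSNM node between two hubs.

**Proposition 6.** *Fix a layout $D$ in which some NSNM node lies on a path between two distinct hubs. Given positive integers $q_1,\dots,q_n,Q$, one can construct in polynomial time a network $G$ on $D$ with $O(n)$ arcs and a list of $O(n)$ integer inequalities such that:*

*(i) each inequality holds for the points of $\mathcal S(G)$ at which all earlier ones are tight;*

*(ii) the possibly empty face of $\mathcal{PS}(G)$ at which all of them are tight maps affinely onto $\mathrm{conv}\{z\in\{0,1\}^n: q^\top z=Q\}$.* □

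### 2.4 Classification of Layouts

We call a layout *tame* if it satisfies both of the following conditions.

**(T1)** No NSNM node lies on a path between two distinct hubs.

**(T2)** No segment with an NSNM end lies on two different cycles.

With at most one hub, a layout is tame exactly when each segment lies on one cycle, that is, when it is a directed cactus.

**Theorem 1.** *Let $D$ be a strongly connected layout.*

*(i) If $D$ is tame, then $\mathrm{proj}_x\mathcal L(G)=\mathcal{PS}(G)$ for every network $G$ on $D$. GUFP on tame layouts can be solved in polynomial time, even when the layout is part of the input.*

*(ii) If $D$ is not tame, then GUFP restricted to networks on $D$ is NP-hard, and it is strongly NP-hard if (T1) holds. Moreover, there are a constant $c_D>0$ and arbitrarily large networks $G$ on $D$ with $\mathrm{xc}(\mathcal{PS}(G))\ge2^{c_D\sqrt{|E|}}$.* □

**Remark 2.** In a network on $D_2$, split $o$ into a source and a sink and subdivide every arc. This shows that GUFP is strongly NP-hard on series-parallel networks without parallel arcs and without intermediate hubs.

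**Remark 3.** The hard instances on $D_2$ need many arcs from $v$ to $w$. If their number is bounded, one can enumerate the routes that use them, and a single node problem remains.

## 3 Quality of the Relaxation

Theorem 1 rules out small exact formulations for all layouts that are not tame. Formulation (1) nevertheless remains close to exact when segments hold many arcs.

**Theorem 2.** *Let $G$ be a network on any layout $D=(V,F)$. For every rational $r$, one can compute in polynomial time a point $\tilde x\in\mathcal S(G)$ with*

$$r^\top\tilde x\ \ge\ \max\{r^\top x:(x,\mu)\in\mathcal L(G)\}-|F|^2|V|^2\,\|r\|_\infty\|u\|_\infty .$$

*If $|H|\le1$, the factor $|V|^2$ can be replaced by $2$.* □

The factor $|F|^2|V|^2$ depends neither on the number of arcs nor on the number of distinct capacities. Example 1 shows that aggregated cuts satisfy no bound of this form. The guarantee is useful for heavily used layouts of moderate size. It says little when each segment has a single arc. We have not tested (1) computationally, and we do not treat positive lower bounds on train sizes.

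# Appendix

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* Let $x\in\mathcal S(G)$ and $s>0$. The arcs with $x_e=s$ enter and leave each NSNM node equally often. They therefore form an Eulerian subgraph of $G/H$, which splits into arc-disjoint routes. This gives the representation, and the converse is immediate.

Fix a family of arc-disjoint routes. Regard the open routes as arcs between hubs and the closed routes as loops. The admissible vectors $s$ then form a circulation polytope with integer capacities. Hence $\mathcal S(G)$ is a finite union of integral polytopes. If $|H|\le1$, all routes are closed and $s$ ranges over a box. Extreme points then have $s_p\in\{0,\kappa(p)\}$. □

### A.2 Proof of Proposition 2

*Proof.* Given $s$, let $\mu_{e,k}$ be the sum of $s_p/t_k$ over the routes $p\ni e$ with $\kappa(p)=t_k$. Then (1) holds.

Conversely, (1d) makes $\mu_{\cdot,k}$ a circulation of $G/H$. Write it as $\sum_p\lambda_{p,k}\chi^p$ with $\lambda\ge0$. By (1c), $\lambda_{p,k}>0$ implies $t_k\le\kappa(p)$. The numbers $s_p=\sum_kt_k\lambda_{p,k}$ therefore satisfy $s_p/\kappa(p)\le\sum_k\lambda_{p,k}$, and (1b) gives the required inequalities. The inclusion of $\mathcal{PS}(G)$ follows from Proposition 1. □

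### A.3 Proof of Proposition 3

*Proof.* (i) Constraints (1b) and (1c) show that $N$ is a profile. Fix $S\subseteq B$ and put $m_k=\sum_{e\in S}\sum_{l\ge k}\mu_{e,l}$, so that $x(S)=\sum_k\Delta_km_k$. For $l\ge k$ we have $m_k-m_l\le N_k-N_l$ and $m_l\le b_l(S)$. Hence

$$m_k\le N_k-\max_{l\ge k}\big(N_l-b_l(S)\big). \tag{3}$$

It follows that $x(S)\le g_S(N)$, with equality for $S=B$. The claim follows from the identity
$$\sum_{e\in B}r_ex_e=\rho_1x(B)+\sum_{j\ge2}(\rho_j-\rho_{j-1})x(S_j).$$

(ii) When a train of size $t_k$ is processed, fewer than $N_k\le b_k(B)$ arcs are occupied. Some free arc therefore fits it.

Fix $S=S_j$ and $k$. Let $l\ge k$ be the smallest index such that a train of size $t_l$ is placed outside $S$, with $l=K+1$ if there is none. When that train was placed, all $b_l(S)$ arcs of $S$ that fit it were occupied by trains of size at least $t_l$. All trains of sizes $t_k,\dots,t_{l-1}$ are placed in $S$. Thus $m_k=b_l(S)+N_k-N_l$, and (3) is tight for every $j$ and $k$. The greedy rule therefore earns $f_B(N)$, and (i) shows that no placement earns more. □

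### A.4 Proof of Proposition 4

*Proof.* Fix $r$ and $(x,\mu)\in\mathcal L(G)$. By (1d), all bundles have the same profile $N$. For $\theta\in[0,1)$, the vector $N^\theta_k=\lfloor N_k+\theta\rfloor$ is an integer profile for every bundle. Since the numbers $b_l(S)$ are integers,

$$\max_{l\ge k}\big(N^\theta_l-b_l(S)\big)=\Big\lfloor\max_{l\ge k}\big(N_l-b_l(S)\big)+\theta\Big\rfloor .$$

The identity $\int_0^1\lfloor y+\theta\rfloor\,d\theta=y$ now gives $\int_0^1f_B(N^\theta)\,d\theta=f_B(N)$ for every $B$. By Proposition 3(i), some $\theta$ satisfies $\sum_Bf_B(N^\theta)\ge r^\top x$.

Place the trains of $N^\theta$ greedily in each bundle. Every train receives one arc of every bundle, so the result lies in $\mathcal S(G)$. Its reward is at least $r^\top x$. As $r$ was arbitrary, $x\in\mathcal{PS}(G)$. Proposition 2 gives the other inclusion. □

### A.5 Proof of Proposition 5

*Proof.* The graph $\Gamma$ is bipartite. Let $X$ be its original nodes and $Y$ its subdivision nodes. A family of disjoint subsets of a linear order is *noncrossing* if there are no $i<j<i'<j'$ with $i,i'$ in one set and $j,j'$ in another. We proceed in six steps.

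**(1) Positions.** Draw the original graph on the sphere and choose a spanning tree. Next to each tree edge, draw a parallel curve with the same ends that meets nothing else. These curves form a tree through $X$. A thin neighborhood of this tree is a disc that contains $X$ and avoids $Y$, and each edge of $\Gamma$ crosses its boundary once.

Order the edges of $\Gamma$ along this boundary. The parts of the stars of $X$ inside the disc are connected and pairwise disjoint, so these stars form a noncrossing family. The same argument outside the disc applies to the stars of $Y$.

In this order, replace each edge by two consecutive *positions*, one of type OR and one of type AND. Then, for each node $a$ in turn, insert a *head* just above the highest position of its edges and a *tail* just below the lowest. The *block* of $a$ consists of its head, its tail and the positions of its edges. The blocks of $X$ remain noncrossing, and so do those of $Y$.

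Number the positions $1,\dots,m$. Then $m=O(n)$ and $|E(\Gamma)|\le m/2$. Let $i_a^+$ and $i_a^-$ be the head and tail of $a$. Let $d_a$ be the number of nodes $a'$ on the same side with $i^-_{a'}<i^-_a$ and $i^+_a<i^+_{a'}$.

**(2) The network.** Let $L=Cm^4$ for a sufficiently large absolute integer constant $C$. The bundles on $(o,v)$ and $(v,w)$ consist of the *local arcs* listed below. An entry $(c,\omega)$ at position $i$ is an arc of capacity $Li+c$ and weight $\omega$.

| Position | Arcs on $(o,v)$ | Arc on $(v,w)$ |
|---|---|---|
| OR | $(1,1)$, $(0,1)$ | $(1,1)$ |
| AND | $(3,2)$, $(2,3)$ | $(1,1)$ |
| head of $a\in X$ | $(1,1)$ | $(1,1)$ |
| tail of $a\in X$ | $(0,1)$ | $(0,1)$ |
| head of $a\in Y$ | $(1,1)$ | none |
| tail of $a\in Y$ | $(0,1)$ | none |

Each node $a$ also has *exit arcs*. They lie on $(w,o)$ if $a\in X$ and on $(v,o)$ if $a\in Y$.

- At every position $i$ of its block except the tail, $a$ has a *narrow* arc of weight $2d_a+1$. Its capacity is $Li+2$ if $a\in Y$ and $i$ has type AND. Otherwise its capacity is $Li$.
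- In addition, $a$ has one *wide* arc of weight $2d_a$ and capacity $Li_a^++1$.

We write $\omega_e$ for the weight of $e$. For a local arc $e$ at position $i$, put $\xi_e=x_e-Li$. Let $z_a=\xi_e$, where $e$ is the arc on $(o,v)$ at the head of $a$.

An integer point $x\in\mathcal S(G)$ is *regular* if $\xi_e\ge0$ for all local arcs. In a regular point, each local arc at position $i$ carries a train of size in $[Li,Li+3]$. Among the trains of position $i$, exactly one exits through $(w,o)$ if $i$ lies in a block of $X$, and exactly one exits through $(v,o)$ if $i$ lies in a block of $Y$. There are no others. Each node $a$ therefore owns one train at each position of its block.

The size of this train is a linear function of $x$. For $a\in X$, it is the flow of the position on $(v,w)$. For $a\in Y$, it is the flow of the position on $(o,v)$ minus its flow on $(v,w)$. Let $\sigma_a(x)$ be the sum of these functions over the block of $a$.

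A train of $a$ is *long* if it exceeds the capacity of the narrow arc of $a$ at its position. Tail trains are not long. In a regular point, $z_a\in\{0,1\}$ indicates whether the head train is long. A regular point is *consistent* if no node with $z_a=0$ owns a long train.

**(3) The exit bundles.** Define

$$\Psi(x)=\sum_{e\text{ exit}}\omega_ex_e-\sum_a(2d_a+1)\sigma_a(x)+\sum_a\Big[Li_a^-+\big(L(i_a^+-i_a^-)+1\big)z_a\Big].$$

We claim that every regular point has $\Psi\le0$, and that $\Psi\le-L$ if it is not consistent. We also claim that $\Psi=0$ for a consistent point whose exit bundles are filled greedily with rewards $\omega$.

By Proposition 3, with the train sizes added to the levels, greedy filling maximizes $\Psi$ when the local flows are fixed. We show by induction that it places every train on an arc of its owner. Consider the train of $a$ at position $i$, and another node $a'$ on the same side.

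- If the block of $a'$ lies above $i$, all arcs of $a'$ are occupied, because $a'$ has as many trains as arcs.
- If it lies below $i$, no arc of $a'$ fits the train.
- Otherwise, the noncrossing property gives $i^-_{a'}<i^-_a$ and $i^+_a<i^+_{a'}$. Then $d_{a'}<d_a$, so the arcs of $a'$ have smaller weights than those of $a$.

The earlier trains of $a$ lie on its wide arc or on its narrow arcs above $i$. These arcs outnumber those trains by one, and each of them fits the current train. The train therefore takes an arc of $a$, which completes the induction.

While the wide arc of $a$ is free, all its narrow arcs above $i$ are occupied. The wide arc thus receives the highest long train of $a$, or the tail train if there is no long train. Call its load $y_a$. The first two sums in $\Psi$ add up to $-\sum_ay_a$. There are three cases.

- If $z_a=1$, then $y_a=Li_a^++1$, which equals the bracket.
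- If $a$ has no long train, then $y_a=Li_a^-$, which again equals the bracket.
- Otherwise, $y_a\ge Li_a^-+L$ exceeds the bracket by at least $L$.

This proves the claims.

**(4) The local arcs.** Fix a regular point and an edge $ab$ of $\Gamma$, with $a\in X$ and $b\in Y$. At a position of this edge, let $\alpha$ and $\beta$ indicate whether the trains of $a$ and $b$ are long. The *value* of the position is $\sum\omega_e\xi_e$ over its local arcs.

At the OR position, $\alpha+\beta\le1$ and the value is $2\alpha+\beta$. Moreover, $\alpha+\beta=\xi_{e(ab)}$, where $e(ab)$ is the larger of its two arcs on $(o,v)$.

At the AND position $i$, the train of $a$ has size $Li+\alpha$. Let the train of $b$ have size $Li+s$, so that $\beta=1$ exactly when $s=3$. If this train enters on the arc of weight 3, then $s\le2$ and the value is $3s+3\alpha$. Otherwise the value is $2s+4\alpha$. In both cases the value is at most $6+3\alpha+\alpha\beta$. For each $(\alpha,\beta)$ this bound is attained: use the first arrangement with $s=2$ if $\beta=0$, and the second with $s=3$ if $\beta=1$.

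Tails have value $0$. A head has value $2z_a$ if $a\in X$, and $z_a$ if $a\in Y$. Define

$$\Lambda(x)=\sum_{e\text{ local}}\omega_e\xi_e-2\sum_{a\in X}z_a-\sum_{b\in Y}z_b-\sum_{ab\in E(\Gamma)}(6+5z_a+z_b).$$

The two positions of an edge have total value at most 12. Hence every regular point has $\Lambda\le6|E(\Gamma)|\le3m$.

A consistent point has $\alpha\le z_a$ and $\beta\le z_b$. Its OR value is then at most $2z_a+z_b-z_az_b$, and its AND value is at most $6+3z_a+z_az_b$. These bounds add up to $6+5z_a+z_b$, so $\Lambda\le0$. Equality forces the OR bound to be tight, and hence

$$z_a+z_b-\xi_{e(ab)}=z_az_b. \tag{4}$$

**(5) The valid inequality.** Put $\Phi=L\Lambda+4m\Psi$. By steps (3) and (4), a regular point that is not consistent has $\Phi\le3mL-4mL<0$. A consistent point has $\Phi\le0$, with equality only if $\Lambda=0$.

It remains to treat extreme points that are not regular. Collect the terms in which $L$ multiplies some $\xi_e$, and write
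$$\Phi=L\sum_{e\text{ local}}\gamma_e\xi_e+\Phi_0 .$$
Here $\gamma_e=\omega_e$, except for the arc that defines $z_a$. For that arc, $\Lambda$ subtracts at most $2+5m/2\le4m$ from $\omega_e$, and $4m\Psi$ adds $4m(i_a^+-i_a^-)$. Thus $1\le\gamma_e=O(m^2)$ for all local arcs.

There are $O(m)$ arcs, with weights $O(m)$ and capacities $O(Lm)$. Hence $|\Phi_0|=O(Lm^4)$ for $0\le x\le u$, with a constant that does not depend on $C$.

By Proposition 1, every entry of an extreme point is zero or a capacity. If the point is not regular, then some $\xi_e\le3-L$, while all $\xi_e\le3$. Therefore $\Phi\le L\,(O(m^4)-L)$, which is negative for large $C$. We conclude that $\Phi\le0$ is valid for $\mathcal{PS}(G)$.

**(6) The face.** Let $\pi(x)$ consist of the numbers $z_a$ and the left-hand sides of (4). The extreme points of the face $\Phi=0$ are consistent and satisfy (4). So $\pi$ maps the face into $\mathrm{COR}(\Gamma)$.

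Conversely, take any $z\in\{0,1\}^{X\cup Y}$. Give the head train of $a$ size $Li_a^++z_a$ and its tail train size $Li_a^-$. At OR positions, choose $(\alpha,\beta)=(z_a,(1-z_a)z_b)$. At AND positions, choose $(\alpha,\beta)=(z_a,z_b)$ with the best arrangement from step (4). Fill the exit bundles greedily, which succeeds by the induction in step (3). The resulting point has $\Lambda=\Psi=0$ and maps to the extreme point of $\mathrm{COR}(\Gamma)$ given by $z$. □

### A.6 Proof of Proposition 6

*Proof.* There is a path $P$ from a hub $h$ to a hub $h'\ne h$ with at least two segments and no hub inside. By Assumption 1, there is also a path $P'$ from $h'$ to $h$. The two paths may overlap.

Put $c_0=0$. For $i=1,\dots,n$, let $a_i=c_{i-1}+1$, $b_i=a_i+1$ and $c_i=b_i+q_i$. The network has the following arcs:

- on the first segment of $P$, arcs $e_i,e_i'$ of capacities $a_i,c_i$;
- on the second segment of $P$, arcs $f_i,f_i'$ of capacities $b_i,c_i$;
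- on each further segment of $P$, $2n$ arcs of capacity $c_n$;
- on each segment of $P'$, one additional *return arc* of capacity $U=Q+\sum_i(a_i+b_i)$.

The list starts with the inequalities $x_e\le U$ for the return arcs. When they are tight, the return flows cancel from the two multisets at every NSNM node. Balance at $h$ then gives $\sum_i(x_{e_i}+x_{e_i'})=U$.

For $i=n,\dots,1$, the list continues with

$$x_{e_i}\le a_i,\qquad x_{e_i'}+q_ix_{f_i}\le(q_i+1)b_i. \tag{5}$$

Assume inductively that, at the first NSNM node of $P$, the flows on arcs with indices above $i$ cancel from the two multisets. We check the second inequality of (5).

- If $x_{f_i}\le a_i$, its left-hand side is at most $c_i+q_ia_i=(q_i+1)b_i$. Equality requires $x_{e_i'}=c_i$.
- If $x_{f_i}>a_i$, the only remaining arc that can supply this flow is $e_i'$. Then $x_{e_i'}=x_{f_i}\le b_i$, so the inequality holds. Equality requires $x_{e_i'}=b_i$.

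When (5) is tight, the flows on $e_i$ and $e_i'$ both exceed $c_{i-1}$. They must then leave on $f_i$ and $f_i'$, and the induction continues.

For points of $\mathcal S(G)$ on the final face, $z_i=(x_{e_i'}-b_i)/q_i$ is binary, and balance at $h$ reads $q^\top z=Q$. Conversely, let $z$ be a binary solution. If $z_i=1$, send $a_i$ along $e_i,f_i$ and $c_i$ along $e_i',f_i'$. If $z_i=0$, send $a_i$ along $e_i,f_i'$ and $b_i$ along $e_i',f_i$. Continue these trains along $P$ and send $U$ on the return arcs. This gives a point of the face. □

### A.7 Proof of Theorem 1

*Proof.* Under (T1), a cycle through an NSNM node contains at most one hub. We use this fact in both parts.

(i) By Assumption 1 and (T2), every segment with an NSNM end lies on exactly one cycle. This cycle is a ring, and all its segments have an NSNM end. These rings therefore partition the segments with an NSNM end. By (T1), every route of $D$ is one of the rings or a single segment between hubs.

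Flows along rings are balanced at every node. By Propositions 1 and 2, both $\mathcal S(G)$ and $\mathrm{proj}_x\mathcal L(G)$ are thus Cartesian products. One factor is the ordinary circulation polytope of the arcs between hubs. The other factors are the corresponding sets of the rings. Proposition 4 now gives the equality. Lexicographic optimization over (1) finds an optimal extreme point of $\mathcal{PS}(G)$ in polynomial time, and this point lies in $\mathcal S(G)$.

(ii) We distinguish two cases.

*Case 1: (T1) fails.* Let $\alpha_j^\top x\le\beta_j$, $j=1,\dots,J$, be the list of Proposition 6. Choose an integer $M$ with $|\alpha_j^\top x-\beta_j|\le M-1$ for all $j$ and all $0\le x\le u$. Consider the objective
$$\sum_jM^{J-j}(\alpha_j^\top x-\beta_j).$$
At an integer point of $\mathcal S(G)$, the first nonzero term is negative and outweighs all later terms. Since extreme points are integer, the maximum is zero exactly when $q^\top z=Q$ has a binary solution. Subset sum is NP-hard [7], and hence so is GUFP on $D$.

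For the size bound, let $\Gamma$ be the $k\times k$ grid, which has treewidth $k$. For each edge $ab$, introduce four binary variables and the equations
$$y^{00}+y^{01}+z_a=1,\qquad y^{00}+y^{10}+z_b=1,\qquad y^{00}+y^{01}+y^{10}+y^{11}=1 .$$
Each binary $z$ extends uniquely to a binary solution, and this solution has $y^{11}=z_az_b$. Each equation has at most four terms. Adding all equations with multipliers $1,5,5^2,\dots$ therefore gives one equivalent equation, with positive coefficients and $O(k^2)$ binary variables. Proposition 6 yields a network with $O(k^2)$ arcs whose hull has a face that maps onto $\mathrm{COR}(\Gamma)$. The bound follows from (2).

*Case 2: (T1) holds and (T2) fails.* We first treat $D_2$. Apply Proposition 5 to the $k\times k$ grid. The network has $O(k^2)$ arcs, and the subdivided grid is planar with treewidth at least $k$. So (2) gives the size bound.

For hardness, apply Proposition 5 to an arbitrary connected planar graph $\Gamma_0$. Orient its edges, and let $f$ denote the subdivision node of the edge $(a,b)$. Consider the following linear objective on $\mathrm{COR}(\Gamma)$:
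$$\sum_{a\in V(\Gamma_0)}z_a+\sum_{(a,b)}\big(z_bz_f-z_az_f-z_b\big).$$
Maximizing over the variables $z_f$ leaves $\sum_az_a-\sum_{(a,b)}z_az_b$. The maximum of this function is the stability number of $\Gamma_0$, which is NP-hard to compute [7].

Let $\varphi$ be the composition of this objective with $\pi$. Choose a polynomially bounded integer $M>2\max_{0\le x\le u}|\varphi(x)|$. Extreme points outside the face have $\Phi\le-1$. The maximum of $M\Phi+\varphi$ over $\mathcal S(G)$ is therefore the stability number. All data are polynomially bounded, so GUFP on $D_2$ is strongly NP-hard.

Now let $C_1\ne C_2$ be cycles of $D$ that share a segment with an NSNM end. They share at least two nodes. Hence $C_2$ contains a path from a node $v$ of $C_1$ to a node $o\ne v$ of $C_1$ that uses no other node and no segment of $C_1$. Together with $C_1$, it forms three internally disjoint paths: one from $o$ to $v$ and two from $v$ to $o$. Since $D$ has no parallel segments, one of the latter two has at least two segments.

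This subgraph contains at most one hub. Otherwise, by (T1), a path between two of its hubs would contain a segment that joins two hubs. That segment would lie on $C_1$ or $C_2$, each of which has at most one hub. By Proposition 1, the feasible set on this subgraph is therefore the same wherever the hub is located, and also if there is none.

Given a network on $D_2$, we place its bundles as follows:

- the bundle of $(o,v)$ goes on a segment of the path from $o$ to $v$;
- the bundles of $(v,w)$ and $(w,o)$ go on two segments of the longer path from $v$ to $o$;
- the bundle of $(v,o)$ goes on a segment of the other path.

Each remaining segment of the subgraph receives $|E|$ arcs of capacity $\|u\|_\infty$ and reward zero. All other bundles are empty. The feasible set of the new network projects onto that of the given network, and its number of arcs is larger by a factor that depends only on $D$. Both conclusions therefore transfer to $D$. □

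### A.8 Proof of Theorem 2

*Proof.* Let $(x,\mu)$ be optimal for (1) with the default levels, so that $t_K=\|u\|_\infty$. Let $N^B$ be the profile of bundle $B$. By (1d), the vector $(N^B_k-N^B_{k+1})_B$ is a nonnegative circulation of $D/H$ for each $k$.

We keep a residual circulation, which is initially zero. For $k=K,\dots,1$, add the circulation of level $k$ to it. Then, while some route of $D$ has residual at least 1 on all its segments, subtract 1 along this route and create a train of size $t_k$ on it. Let $R_k$ be the residual at the end of this step, and put $R_{K+1}=0$.

The circulation $R_k$ is a nonnegative combination of at most $|F|$ routes. Each has weight below 1, since otherwise the step would continue. Hence $0\le R_k^B\le|F|$.

On bundle $B$, the created trains have the integer profile $\hat N^B_k=N_k^B-R_k^B$. In particular, there are at most $|E|$ trains, and the procedure takes polynomial time. Place the trains greedily in every bundle, and call the resulting flow $\hat x$.

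Since $N_k^B-|F|\le\hat N_k^B\le N^B_k$, we have
$$g_S(\hat N^B)\ge g_S(N^B)-|F|t_K\quad\text{for all }S\subseteq B,\qquad 0\le x(B)-\hat x(B)\le|F|t_K .$$
It follows that
$$f_B(N^B)-f_B(\hat N^B)\le\big(\max\{\rho_1,0\}+\rho_J-\rho_1\big)|F|t_K\le2\|r\|_\infty|F|t_K .$$
Summing over the bundles and using Proposition 3 gives
$$r^\top\hat x\ge r^\top x-2|F|^2\|r\|_\infty t_K .$$
If $|H|\le1$, then $\hat x\in\mathcal S(G)$ and we are done.

Otherwise, $\hat x$ may be unbalanced at the hubs. Since $x$ is balanced, the total positive excess of $\hat x$ is at most $\sum_B(x(B)-\hat x(B))\le|F|^2t_K$. Regard each train between distinct hubs as an arc whose flow is its size. Decompose this flow into cycles and paths, with the total weight of the paths equal to the total positive excess. Remove the paths by reducing the sizes of their trains. The result $\tilde x$ is balanced, so it lies in $\mathcal S(G)$ by Proposition 1.

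A path uses at most $|H|-1$ trains, each with at most $|V|-|H|+1$ arcs. It therefore involves at most $|V|^2/4$ arcs. The total loss is at most
$$\big(2+|V|^2/4\big)|F|^2\|r\|_\infty t_K\le|V|^2|F|^2\|r\|_\infty t_K ,$$
where we use $|V|\ge2$. □
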